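# Approximating Hidden Markov Models by Born Machines: Dimension Θ(r/ε) Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Born machines and norm-observable operator models (NOOMs) assign probabilities to sequences by squaring the output of a linear recurrence. They cannot reproduce all hidden Markov models (HMMs) exactly at a bounded cost in dimension. We determine the cost of doing so approximately. Every HMM with $r$ states is within $\epsilon$ nats per symbol of a Born machine of dimension $O(r/\epsilon)$, and dimension $\Omega(r/\epsilon)$ is necessary once $r$ is polynomially large in $1/\epsilon$. The same matching bounds hold for NOOMs, which are time-homogeneous, when the emissions are continuous. For arbitrary emissions we obtain NOOMs of dimension $O(r\log(2r)/\epsilon^2)$. No bound depends on the alphabet size, the sequence length or a mixing time. The upper bounds compress the hidden path with complex Gaussian weights. The lower bound holds for every choice of parameters and phases.

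## 1 INTRODUCTION

An HMM summarizes the past of a sequence by a probability vector over $r$ hidden states. A Born machine (Han et al., 2018; Glasser et al., 2019) summarizes it by a unit vector in $\mathbb C^D$ and reads off probabilities as squared norms. Its parameters need no sign constraints, and its likelihood is tractable. The time-homogeneous version is the NOOM of Zhao and Jaeger (2010). It also describes a quantum simulator whose memory stays pure given the observed symbols.

Whether these models can replace HMMs has been studied for exact representation, and the answer is negative. Some HMMs have no equivalent NOOM (Srinivasan et al., 2021). The dimension of an equivalent Born machine is not bounded by any function of $r$ (Glasser et al., 2019). For real parameters the gap is exponential, even for general structured circuits (Loconte et al., 2025; Wang and Van den Broeck, 2025).

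These models are trained and compared by log-likelihood, however, and exact separations do not say how much likelihood is lost. This leaves a basic question open: *what dimension is needed to match every $r$-state HMM within $\epsilon$ nats per symbol?* Storing the last $O(\log r/\epsilon)$ symbols suffices (Sharan et al., 2018), but takes dimension $|\mathcal X|^{O(\log r/\epsilon)}$ over an alphabet $\mathcal X$. We know of no earlier upper bound polynomial in $r$ and $1/\epsilon$, and of no matching lower bound.

Our contributions are the following. 1) In Section 3.1, we show that Born machines of dimension $O(r/\epsilon)$ suffice. 2) In Section 3.2, we construct time-homogeneous models of polynomial dimension that remain accurate on infinite sequences. 3) In Section 4, which contains the main technical work, we prove that dimension $\Omega(r/\epsilon)$ is necessary. Table 1 collects the results. A gap of $O(\log(2r)/\epsilon)$ remains for NOOMs whose emissions have atoms.

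**Table 1:** Worst-case dimension for a loss of $\epsilon\le 1$ nats per symbol. The lower bounds hold for small $\epsilon$ and $r\ge\epsilon^{-33}$.

| Model | Emissions | Upper bound | Lower bound |
|---|---|---|---|
| Born machine, length $n\ge 2/\epsilon$ | arbitrary | $r\lceil 2/\epsilon\rceil$ | $\Omega(r/\epsilon)$ |
| NOOM | atomless | $r\lceil 1/\epsilon\rceil$ | $\Omega(r/\epsilon)$ |
| NOOM | arbitrary | $O(r\log(2r)/\epsilon^2)$ | $\Omega(r/\epsilon)$ |

## 2 PRELIMINARIES

**Notation.** We write $[m]=\{1,\dots,m\}$. Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $\preceq$ is the positive semidefinite order. We abbreviate $\mathbb E[X\mathbf 1_{\mathcal E}]$ as $\mathbb E[X;\mathcal E]$. Entropy and mutual information are $\mathsf H$ and $\mathsf I$. With $\psi$ the digamma function, we define
$$\ell(\chi)=\log\chi-\psi(\chi).$$
It satisfies $1/(2\chi)<\ell(\chi)<1/\chi$, and $\ell(1)=\gamma\approx0.577$ is Euler's constant.

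**Hidden Markov models.** The alphabet $\mathcal X$ carries a $\sigma$-finite measure $\mu$, such as counting or Lebesgue measure. An HMM is given by nonnegative $r\times r$ matrices $T_x$, where $T_x(k,j)$ is the density of emitting $x$ and moving to state $k$ from state $j$. It starts from a stationary distribution $\pi$, so that
$$p_n(x_1,\dots,x_n)=\mathbf 1^\top T_{x_n}\cdots T_{x_1}\pi. \tag{1}$$
We call its emissions *atomless* if $\mu$ has no atoms.

**Born machines and NOOMs.** A *sequential model* of dimension $D$ consists of a unit vector $v$ and complex matrices $A_{t,x}$ of size $D_t\times D_{t-1}$, with all $D_t\le D$, and defines
$$q_n(x_1,\dots,x_n)=\|A_{n,x_n}\cdots A_{1,x_1}v\|^2,\qquad \int A_{t,x}^*A_{t,x}\,d\mu(x)=I. \tag{2}$$
A *NOOM* is the case $A_{t,x}=A_x$ for all $t$. Its loss is the rate $\limsup_n \mathrm{KL}(p_n\|q_n)/n$.

A *Born machine* has $q_n\propto|A_{n,x_n}\cdots A_{1,x_1}|^2$, with $D_0=D_n=1$ and arbitrary square-integrable matrices. The canonical form of a matrix product state (Pérez-García et al., 2007) puts it in the form (2) without increasing any $D_t$.

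Stacking real and imaginary parts, as in complex-to-real sketches (Wacker et al., 2023), turns (2) into a real model of dimension $2D$ with the same distribution. Our NOOM bounds therefore also hold over the reals, up to a factor of two.

### 2.1 Sketching the Hidden Path

Eq. (1) is a sum over hidden paths. It becomes a squared norm if we tag the paths with orthonormal vectors and weight each tag by the square root of its probability. This takes exponentially many dimensions. Algorithm 1 replaces the tags by products of small random matrices.

> **Algorithm 1: Sketched HMM**
>
> **Input:** matrices $T_x$, distribution $\pi$, integer $\chi\ge1$, word $x_1,\dots,x_n$.
>
> 1. Sample independent $G_{t,k,j}\in\mathbb C^{\chi\times\chi}$ with i.i.d. $\mathcal{CN}(0,1/\chi)$ entries.
> 2. Set $v_0(j)=\sqrt{\pi_j}\,e_1\in\mathbb C^\chi$ for $j\in[r]$.
> 3. For $t=1,\dots,n$, set $v_t(k)=\sum_j\sqrt{T_{x_t}(k,j)}\,G_{t,k,j}\,v_{t-1}(j)$.
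>
> **Return:** $v_n=(v_n(k))_{k\in[r]}\in\mathbb C^{r\chi}$.

## 3 ANALYSIS OF SKETCHED HMMs

We first bound the loss on a fixed word, which yields Born machines. We then remove the dependence of the parameters on time.

### 3.1 Likelihood Bounds for Born Machines

**Lemma 3.1 (Logarithmic Moment Bound).** *Run Algorithm 1 with any nonnegative matrices, and let $p_n(x)$ be given by (1). Then $\mathbb E\|v_n\|^2=p_n(x)$. If $p_n(x)>0$, then*
$$\mathbb E\log\frac{\|v_n\|^2}{p_n(x)}\ge -n\,\ell(\chi).$$

**Proof.** Appendix A.1. ∎

A final random functional turns $v_n$ into a single amplitude.

**Theorem 3.2 (Born Machine Approximation).** *For every $r$-state HMM and all $n,\chi\ge1$, there is a Born machine of dimension at most $r\chi$ with*
$$\mathrm{KL}(p_n\|q_n)\le n\,\ell(\chi)+\gamma.$$
*In particular, dimension $r\lceil2/\epsilon\rceil$ gives $\mathrm{KL}(p_n\|q_n)\le\epsilon n$ whenever $n\ge2/\epsilon$.*

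**Proof.** Appendix A.1. ∎

With no increase in dimension, the loss is asymptotically at most $0.58$ nats per symbol. Real Gaussian weights would replace $\ell(\chi)$ by $\ell(\chi/2)$, and this number by about $1.27$. At the other extreme, dimension $rn$ loses fewer than two nats on the whole sequence.

### 3.2 Time-Homogeneous Models

Lemma 3.1 needs fresh randomness at every step, while a NOOM reuses its matrices forever. For atomless emissions, we extract that randomness from the observed symbol. In general, we attach a clock and restart the model periodically.

**Theorem 3.3 (NOOM Approximation).** *Let $0<\epsilon\le1$. Every $r$-state HMM has a NOOM with loss at most $\epsilon$ and dimension at most*

*(a) $r\lceil1/\epsilon\rceil$, if the emissions are atomless;*

*(b) $r\lceil2/\epsilon\rceil\,\lceil2(1+\log r)/\epsilon\rceil$, in general.*

**Proof.** Appendix A.2. ∎

## 4 OPTIMALITY OF THE DIMENSION

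A Born machine need not resemble a sketch. Its matrices may depend nonlinearly on the symbols, and its phases may be coordinated to cancel interference. The next theorem shows that, in the worst case, this freedom gains at most a constant factor.

**Theorem 4.1 (Dimension Lower Bound).** *Let $0<\epsilon\le10^{-8}$ and $r\ge\epsilon^{-33}$. There is an HMM with at most $r$ states such that, for every $n\ge6$, every sequential model of dimension $D\le10^{-10}\,r/\epsilon$ has*
$$\mathrm{KL}(p_n\|q_n)\ge2\epsilon n.$$
*The HMM can be chosen with a finite alphabet or with atomless emissions.*

**Proof.** Appendix C. ∎

Taking $\epsilon=2/n$ shows that dimension $\Theta(rn)$ is necessary and sufficient for a total loss of two nats, when $n$ is large and $r\ge n^{33}$. We have not optimized the constants or the exponent.

### 4.1 A Hard HMM

Fix integers $s$ and $m$. The HMM has a start state and two copies of $[s]\times[m]$, so it has $2sm+1$ states. It repeats a block of three steps.

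1. **Spread.** Emit a uniform $J=(j_1,\dots,j_s)\in[m]^s$. Move to $(i,j_i)$ in the first copy, for a hidden uniform $i\in[s]$.
2. **Merge.** Emit $Y=(\phi,K)$, where $\phi:[s]\times[m]\to[s]$ and $K=(k_1,\dots,k_s)\in[m]^s$ are independent and uniform. Move from $(i,j)$ to $(l,k_l)$ in the second copy, where $l=\phi(i,j)$.
3. **Reveal.** Emit the current state $O$ and return to the start state.

The third symbol therefore has the law
$$p\big(O=(l,k_l)\mid J,Y\big)=n_l/s,\qquad n_l=|\{i:\phi(i,j_i)=l\}|. \tag{3}$$

The random labels $K$ force a good model to divide its dimensions among the $sm$ values of $O$. A typical value receives $O(D/r)$ of them. The count $n_l$ must then be computed as a sum of $O(D/r)$ squares.

### 4.2 Counting with Few Squares

The following key lemma shows that a low-rank sum of $d$ squares cannot compute such a count with squared error $o(1/d)$.

**Lemma 4.2 (Counting with $d$ Squares).** *Let $d\ge1$, $s=10^6d$, $m\ge s^{32}$ and $N\le m^{17/16}$ be integers. Let $J$ be uniform on $[m]^s$. Let $\omega$ be a random variable independent of $J$ that determines i.i.d. $\mathrm{Bernoulli}(1/s)$ bits $(\beta_{ij})_{i\in[s],j\in[m]}$. Define the set of hits $S=\{i:\beta_{i,j_i}=1\}$. Then, for all vectors $u_J\in\mathbb R^N$ and matrices $B_\omega\in\mathbb R^{d\times N}$,*
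$$\mathbb E\Big(\|B_\omega u_J\|-\sqrt{|S|}\Big)^2\ge\frac{10^{-5}}{d}.$$

**Proof.** Appendix B. ∎

The proof has three parts. First, we extract from $u_J$ a low-dimensional component for each coordinate $j_i$, and show that the remainder cannot detect whether $i$ is hit. This makes $B_\omega u_J$ close to a sum of one vector per hit. Second, conditioning on a small part of $\omega$ makes these vectors nearly independent. Third, single hits force them to have unit length and double hits force them to be orthogonal, which is impossible for $s\gg d$ vectors in $\mathbb R^d$.

The lemma also gives a superlinear separation at constant error with only two variables.

**Corollary 4.3 (Two Variables).** *For infinitely many $r$, there is a mixture $p$ of $r$ product distributions on two finite variables such that every Born machine $q$ with $\mathrm{KL}(p\|q)<5\cdot10^{-6}$ has dimension $\Omega(r^{17/16})$.*

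**Proof.** Take $d=2$, $r=sm$ and $p(J,\beta)=\Pr(J)\Pr(\beta)\,|S|$. This is a mixture of $r$ products, because $|S|=\sum_{i,j}\mathbf 1\{j_i=j\}\beta_{ij}$ and $\mathbb E|S|=1$. A Born machine of dimension $D$ can be written as $\Pr(J)\Pr(\beta)\|B_\beta u_J\|^2$ with $N=2D$. The expectation in Lemma 4.2 is then $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$. Hence $2D>m^{17/16}$. ∎

## 5 RELATED WORK

**Exact expressiveness.** Glasser et al. (2019) compare HMMs, Born machines and locally purified states. Adhikary et al. (2020) and Srinivasan et al. (2021) treat their time-homogeneous counterparts. Models with mixed memory represent every HMM in dimension $r$, so our factor $1/\epsilon$ is the cost of keeping the memory pure. The exponential bounds of Loconte et al. (2025) and Wang and Van den Broeck (2025) rest on exact square-root rank and do not quantify the approximation error.

**Approximate models.** Yang et al. (2021) study the KL distortion of quantum models of bounded dimension. Li et al. (2026) study the approximation of continuous densities by matrix product operator Born machines, proving worst-case hardness and identifying a tractable regime. Our restart argument uses the same bound on the mutual information between past and future as Sharan et al. (2018).

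**Tensor sketches.** Algorithm 1 applies to hidden paths the kind of sequential compression used by Ahle et al. (2020) and Rakhshan and Rabusseau (2020). Wacker et al. (2023) analyze the benefit of complex weights in tensor sketches. Iwaki et al. (2021) use random matrix product states in place of mixed thermal states. Bounding the expected logarithm of a Gaussian estimator one factor at a time goes back to Barvinok (1999).

**Lower bound techniques.** Extracting simple structure from an arbitrary low-dimensional factorization is in the spirit of Lee et al. (2015). Our setting also requires keeping track of the number of squares. The conditioning step is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), and the last step is the bound of Welch (1974).

## 6 CONCLUSION

Despite the exact separations, Born machines approximate every HMM in likelihood at a dimension linear in the number of states. The optimal overhead for $\epsilon$ nats per symbol is $\Theta(1/\epsilon)$, and the same holds for NOOMs with continuous emissions.

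Two questions remain. For NOOMs over finite alphabets, our bounds leave the overhead between $\Omega(1/\epsilon)$ and $O(\log(2r)/\epsilon^2)$. Our hard instance also has many states and a large alphabet, so a smaller overhead may be possible when either is fixed.

## STRUCTURE OF THE APPENDIX

- Appendix A proves the upper bounds of Section 3.
- Appendix B proves Lemma 4.2.
- Appendix C derives Theorem 4.1 from that lemma.

## A UPPER BOUNDS

### A.1 Proofs of Lemma 3.1 and Theorem 3.2

Let $b_t(k)=\|v_t(k)\|^2$. Given the matrices of the earlier steps, $v_t(k)$ is a centered complex Gaussian vector with covariance $(T_{x_t}b_{t-1})_k\,I/\chi$. Hence
$$b_t(k)=(T_{x_t}b_{t-1})_k\,\Gamma_{t,k},$$
where $\Gamma_{t,k}$ is conditionally Gamma distributed with shape and rate $\chi$. In particular, $\mathbb E\Gamma_{t,k}=1$ and $\mathbb E\log\Gamma_{t,k}=-\ell(\chi)$.

Define $M_t=\mathbf 1^\top T_{x_n}\cdots T_{x_{t+1}}b_t$. Then $M_0=p_n(x)$ and $M_n=\|v_n\|^2$. Moreover,
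$$M_t=M_{t-1}\sum_k\lambda_k\Gamma_{t,k}$$
for convex weights $\lambda_k$ determined by the earlier steps. Thus $M_t$ is a martingale. If $M_0>0$, concavity of the logarithm gives $\mathbb E\log(M_t/M_{t-1})\ge-\ell(\chi)$. Summing over $t$ proves the lemma.

For the theorem, use the same Gaussian matrices for all words. Draw an independent $g\sim\mathcal{CN}(0,I)$, and set
$$f(x)=g^*v_n(x),\qquad Z=\int|f|^2\,d\mu^{\otimes n}.$$
Then $q_n=|f|^2/Z$ is a Born machine of dimension $r\chi$. Given $v_n$, the value $|f|^2$ is $\|v_n\|^2$ times a standard exponential variable, whose logarithm has mean $-\gamma$. Therefore $\mathbb EZ=1$, and $\log Z\le Z-1$ gives
$$\mathbb E\,\mathrm{KL}(p_n\|q_n)\le\mathbb E_{x\sim p_n}\mathbb E\log\frac{p_n(x)}{|f(x)|^2}+\mathbb E[Z-1]\le n\ell(\chi)+\gamma .$$
The exchange of expectations is valid because the positive part of $\log(|f|^2/p_n)$ is at most the integrable function $|f|^2/p_n$. Some realization attains the bound. ∎

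### A.2 Proof of Theorem 3.3

**Part (a).** Let $\chi=\lceil1/\epsilon\rceil$ and $\eta=\epsilon-\ell(\chi)>0$. Replace $\mu$ by $\big(\sum_{k,j}T_x(k,j)\big)\mu$ and rescale the densities. Now $\mu$ is finite and atomless, and $\sum_{k,j}T_x(k,j)=1$. A NOOM for the new measure becomes one for the old measure after multiplying $A_x$ by the square root of the change of density.

Partition $\mathcal X$ into countably many cells according to the $r^2$ values
$$\lfloor\eta^{-1}\log T_x(k,j)\rfloor\in\mathbb Z\cup\{-\infty\},$$
and discard the null cells. Let $\hat T_x$ be the $\mu$-average of $T$ over the cell of $x$. Then $\int\hat T_x\,d\mu=\int T_x\,d\mu$, and $\hat T_x\ge e^{-\eta}T_x$ entrywise.

By Lyapunov's convexity theorem (see Dvoretzky et al., 1951), any measurable set can be split into two parts of equal mass under finitely many finite atomless measures at once. Apply this repeatedly inside each cell to the $r^2$ measures $T_x(k,j)\,d\mu(x)$. The result is a sequence of bits, each a function of $x$, that are i.i.d. uniform under each nonzero one of these measures after normalization. They are then also i.i.d. uniform under $\mu$ conditioned on the cell, since $\mu$ is the sum of these measures.

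Use the bits to generate matrices $(G_{k,j}(x))_{k,j}$ with the Gaussian law of Algorithm 1. Let $A_x$ have the blocks
$$A_x(k,j)=\sqrt{\hat T_x(k,j)}\;G_{k,j}(x).$$
Since $\mathbb E\,G_{k,j}^*G_{k,j'}=\mathbf 1\{j=j'\}I$, integrating cell by cell gives $\int A_x^*A_x\,d\mu=I$. Together with the initial vector $v_0$, this is a NOOM.

Now draw $X_1,\dots,X_n$ from the HMM. Given the hidden path and the cells of the symbols, the symbols are independent and the families $G(X_t)$ have the prescribed Gaussian law. These families are therefore i.i.d. and independent of the sequence of cells.

Let $\hat p_n$ be given by (1) with $\hat T$ in place of $T$. Lemma 3.1, applied conditionally on the cells, gives $\mathbb E\log(q_n/\hat p_n)\ge-n\ell(\chi)$. As $\hat p_n\ge e^{-\eta n}p_n$, we obtain $\mathrm{KL}(p_n\|q_n)\le\epsilon n$.

**Part (b).** Let $\chi=\lceil2/\epsilon\rceil$ and $L=\lceil2(1+\log r)/\epsilon\rceil$. Take the Born machine $q_L$ of Theorem 3.2, written in the form (2) with $D_0=D_L=1$.

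On $\bigoplus_{t=0}^{L-1}\mathbb C^{D_t}$, let $A_x$ map summand $t-1$ to summand $t \bmod L$ by $A_{t,x}$. Distinct summands have orthogonal images, so $\int A_x^*A_x\,d\mu=I$. Started in summand $0$, this NOOM emits independent blocks with law $q_L$.

By stationarity and the chain rule,
$$\mathrm{KL}(p_{kL}\|q_L^{\otimes k})=k\,\mathrm{KL}(p_L\|q_L)+\sum_{b=2}^k\mathsf I(\text{block }b;\ \text{earlier blocks}).$$
Each mutual information is at most $\log r$, because the hidden state separates its two arguments. Since $\mathrm{KL}(p_n\|q_n)$ is nondecreasing in $n$, the loss is at most $\ell(\chi)+(\gamma+\log r)/L\le\epsilon$. ∎

## B PROOF OF LEMMA 4.2

Write $u=u_J$ and $B=B_\omega$, and let $\Delta$ be the expectation in the lemma. The numerical estimates below use $s\ge10^6$ and $m\ge s^{32}$.

### B.1 Normalization and Decomposition

For each $J$ we have $\mathbb E_\omega|S|=1$. If $\mathbb E_\omega\|Bu_J\|^2>4$, the triangle inequality in $L^2$ shows that the loss given $J$ exceeds $1$. Setting $u_J=0$ gives loss exactly $1$. We may thus assume $\mathbb E_\omega\|Bu_J\|^2\le4$ for all $J$.

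Restrict to the span of the $u_J$, equip it with the form $\mathbb E\langle Bu,Bu'\rangle$, and quotient out the null vectors. This does not increase $N$. If no dimension remains, then $\Delta=1$ and we are done. Otherwise we have
$$\mathbb E\,B^\top B=I,\qquad\|u_J\|\le2.$$

Set $\kappa=m^{-1/4}$ and $\zeta=\kappa^2/(4s^4)$. Let $\rho=\mathbb E\,uu^\top$, and let $\Pi$ be its spectral projector for the eigenvalues at most $\zeta$. Define
$$\rho_{ij}=\Pi\;\mathbb E[uu^\top\mid j_i=j]\;\Pi,$$
and let $P_{ij}$ be the spectral projector of $\rho_{ij}$ for the eigenvalues above $\kappa$. Then $P_{ij}\Pi=P_{ij}$ and $\operatorname{rank}P_{ij}\le4/\kappa$.

Since $P_{ij}\preceq\rho_{ij}/\kappa$, the average $\bar P_i=\frac1m\sum_jP_{ij}$ satisfies $\bar P_i\preceq\Pi\rho\Pi/\kappa$. Hence
$$\bar P_i\preceq\rho/\kappa,\qquad\bar P_i\preceq(\zeta/\kappa)I. \tag{4}$$

Write $P_i=P_{i,j_i}$ and define the components $\alpha_i=P_iu$. For $i\ne i'$, the independence of $j_i$ and $j_{i'}$ gives
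$$\mathbb E\|P_iP_{i'}\|^2\le\operatorname{tr}(\bar P_i\bar P_{i'})\le4\zeta/\kappa^2=s^{-4}.$$
The sum $P=\sum_iP_i$ satisfies $P^2=P+\sum_{i\ne i'}P_iP_{i'}$, so $\|P\|\le1+\sum_{i\ne i'}\|P_iP_{i'}\|$. Therefore $\mathbb E\|P\|\le2$, and
$$\sum_i\mathbb E\|\alpha_i\|^2=\mathbb E\langle u,Pu\rangle\le8. \tag{5}$$

For $U\subseteq[s]$ with $|U|\in\{1,2\}$, define the remainder $w_U=u-\sum_{i\in U}\alpha_i$. For any $i\in U$,
$$w_U=(I-\Pi)u+(I-P_i)\Pi u-\sum_{i'\in U\setminus\{i\}}\alpha_{i'}.$$
We bound the second moment of each of the three terms given $j_i=j$.

- The outer product of the first term is at most $4(I-\Pi)\preceq4\rho/\zeta$.
- The second term has second moment $(I-P_{ij})\rho_{ij}(I-P_{ij})\preceq\kappa I$.
- If the third term is present, its outer product is at most $4P_{i'}$. By (4), its second moment is at most $4\rho/\kappa\preceq4\rho/\zeta$.

Let $\sigma=I/N+\rho$ and $\theta=3m^{13/16}$. Then $\operatorname{tr}\sigma\le5$. We also have $3\kappa N\le\theta$ and $24/\zeta=96s^4m^{1/2}\le\theta$. Consequently,
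$$\mathbb E[w_Uw_U^\top\mid j_i=j]\preceq3\kappa I+24\rho/\zeta\preceq\theta\sigma\qquad(i\in U,\ j\in[m]). \tag{6}$$

### B.2 The Remainder Does Not Detect Hits

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form. If the $X_j$ are independent $N\times N$ matrices with $0\preceq X_j\preceq LI$ and $\sum_j\mathbb EX_j\preceq I$, then
$$\Pr\Big\{\big\|\textstyle\sum_jX_j\big\|\ge2\Big\}\le N(e/4)^{1/L}.$$
This form follows by adding deterministic summands so that the mean equals $I$.

Fix $i\in U'\subseteq U$, where $|U|\le2$, and define
$$W_j=\mathbb E_J\Big[w_Uw_U^\top\,\mathbf 1\big\{S\setminus\{i\}=U'\setminus\{i\}\big\}\ \Big|\ j_i=j\Big].$$
These matrices depend only on the bits outside row $i$. By (6), they satisfy $0\preceq W_j\preceq\theta\sigma$. Put
$$W^1=\frac1m\sum_j\beta_{ij}W_j=\mathbb E_J[w_Uw_U^\top;\,S=U'],$$
$$W^0=\frac1m\sum_j(1-\beta_{ij})W_j=\mathbb E_J[w_Uw_U^\top;\,S=U'\setminus\{i\}].$$

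The positive definite matrix $\Sigma=W^0+W^1+s^{-2}\sigma$ does not depend on row $i$. Condition on the other rows and apply the Chernoff bound to
$$X_j=\frac sm\,\beta_{ij}\,\Sigma^{-1/2}W_j\Sigma^{-1/2},\qquad L=\frac{s^3\theta}{m}\le3m^{-3/32}.$$
Except with probability $N\exp(-m^{3/32}/8)$, we get $sW^1\preceq2\Sigma$. Rearranging gives
$$W^1\preceq\frac4s\big(W^0+s^{-2}\sigma\big). \tag{7}$$

There are at most $2s^2$ triples $(i,U',U)$. So (7) holds for all of them outside an event of probability at most $1/m$, which depends only on $\omega$. From now on we set $B=0$ on that event, keeping $u$ and the projectors unchanged. Then $\mathbb E\,B^\top B\preceq I$, and the new loss satisfies $\Delta_1\le\Delta+s/m$.

Take the trace of (7) against $B^\top B$ and average over $\omega$. This gives
$$\mathbb E[\|Bw_U\|^2;S=U']\le\frac4s\Big(\mathbb E[\|Bw_U\|^2;S=U'\setminus\{i\}]+5s^{-2}\Big).$$
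Removing the elements of $U$ one at a time yields
$$\mathbb E[\|Bw_U\|^2;S=U]\le(4/s)^{|U|}\,\mathbb E[\|Bw_U\|^2;S=\emptyset]+40s^{-3}.$$

When $S=\emptyset$ the target value is z, so $\mathbb E[\|Bu\|^2;S=\emptyset]\le\Delta_1$. Also $\mathbb E\|B\alpha_i\|^2\le\mathbb E\|\alpha_i\|^2$, because $B$ is independent of $J$. Hence
$$\mathbb E[\|Bw_U\|^2;S=\emptyset]\le2\Delta_1+4\sum_{i\in U}\mathbb E\|\alpha_i\|^2.$$

We now sum over $U$ and use (5). The singletons contribute at most $8\Delta_1+128/s$, the pairs at most $16\Delta_1+512/s$, and the additive terms at most $40/s$. Altogether,
$$\mathbb E\Big[\Big\|Bu-\sum_{i\in S}B\alpha_i\Big\|^2;\ |S|\in\{1,2\}\Big]\le24\Delta_1+\frac{680}{s}. \tag{8}$$

### B.3 Making the Components Independent

**Rounding.** Fix an orthonormal basis of the range of each $P_{ij}$. Let $\tilde B_{ij}$ be the matrix of $B$ restricted to that range, with entries rounded to the nearest multiple of $1/m$. Set $Z_{ij}=(\beta_{ij},\tilde B_{ij})$.

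The matrix has at most $4d/\kappa$ entries, each with second moment at most $1$ before rounding. After rounding and multiplication by $m$, each entry is an integer of mean absolute value at most $2m$. Such a variable has entropy at most $\log(2e(2m+1))\le2\log m$. Thus
$$\mathsf H(Z_{ij})\le h:=s\,m^{1/4}\log m.$$

Write $Z_i=Z_{i,j_i}$, and let $\xi_i$ be $\tilde B_{i,j_i}$ applied to the coordinates of $\alpha_i$. Then $\|\xi_i-B\alpha_i\|^2\le4d/(\kappa m^2)\le1/(4m)$. Define
$$\Lambda=\mathbf 1\{|S|\in\{1,2\}\}\cdot\min\Big\{1,\Big(\big\|\textstyle\sum_{i\in S}\xi_i\big\|-\sqrt{|S|}\Big)^2\Big\}.$$
This is a function of $(J,Z_1,\dots,Z_s)$ with values in $[0,1]$. By (8) and the triangle inequality,
$$\mathbb E\Lambda\le3\Delta_1+3\Big(24\Delta_1+\frac{680}s\Big)+\frac3m\le75\Delta+\frac{2041}{s}. \tag{9}$$

**Pinning.** Draw independent copies $J^1,J^2,\dots$ of $J$. Let $\Theta_\tau$ record the first $\tau$ copies, together with the variables $Z_{ij}$ at all the positions they select. Set
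$$g_i(\tau)=\mathsf H(Z_i\mid j_i,\Theta_\tau)=\mathsf H(Z_i\mid J,\Theta_\tau)\in[0,h].$$

Replacing $j_1,\dots,j_{i-1}$ by the corresponding coordinates of $J^{\tau+1}$ does not change their joint law with $(j_i,\omega,\Theta_\tau)$. Since conditioning reduces entropy, it follows that
$$\mathsf H(Z_i\mid J,Z_1,\dots,Z_{i-1},\Theta_\tau)\ge g_i(\tau+1).$$
The conditional total correlation
$$C_\tau=\sum_i\mathsf H(Z_i\mid J,\Theta_\tau)-\mathsf H(Z_1,\dots,Z_s\mid J,\Theta_\tau)$$
is therefore at most $\sum_i(g_i(\tau)-g_i(\tau+1))$. These bounds telescope. With $R=\lceil\sqrt m\rceil$, some $\tau<R$ has $C_\tau\le sh/R$. Fix this $\tau$ and write $\Theta=\Theta_\tau$.

Let $\mathbb P$ be the law of $(J,\Theta,Z_1,\dots,Z_s)$. Define a second law $\mathbb Q$ as follows.

- The pair $(J,\Theta)$ has the same law as under $\mathbb P$.
- Given $(J,\Theta)$, the $Z_i$ are independent and their bits are $\mathrm{Bernoulli}(1/s)$.
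- The matrix part of $Z_i$ has its $\mathbb P$-conditional law given $j_i$, $\Theta$ and its bit. It is zero where that law is undefined.

By the chain rule,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=C_\tau+\frac1m\sum_{i,j}\mathsf I(\beta_{ij};\Theta).$$
The bits are independent of each other and of the sampled positions, so $\sum_{i,j}\mathsf I(\beta_{ij};\Theta)\le\mathsf I(\beta;\Theta)\le Rsh$. Hence
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{3sh}{\sqrt m}=3s^2m^{-1/4}\log m\le\frac2{s^2}.$$
Pinsker's inequality and (9) now give
$$\mathbb E_{\mathbb Q}\Lambda\le75\Delta+2042/s. \tag{10}$$

### B.4 The Welch Bound

Under $\mathbb Q$ and given $(J,\Theta)$, we can generate $\Lambda$ in the following order. First draw independent vectors $y_1,\dots,y_s\in\mathbb R^d$, where $y_i$ has the law of $\xi_i$ given that its bit is $1$. Then draw $S$ independently, and use $\xi_i=y_i$ for $i\in S$.

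Define the truncated errors
$$a_i=\min\{1,(\|y_i\|-1)^2\},\qquad a_{ii'}=\min\{1,(\|y_i+y_{i'}\|-\sqrt2)^2\}.$$
For $|U|\in\{1,2\}$ we have $\Pr\{S=U\}\ge s^{-|U|}/e$. Therefore
$$\mathbb E_{\mathbb Q}\Lambda\ge\frac1{es^2}\,\mathbb E\Big[s\sum_ia_i+\sum_{i<i'}a_{ii'}\Big]. \tag{11}$$

Let $\hat y_i=y_i/\|y_i\|$, or any unit vector if $y_i=0$. Then
$$|\langle\hat y_i,\hat y_{i'}\rangle|=\tfrac12\big|\|\hat y_i+\hat y_{i'}\|^2-2\big|\le2\,\big|\|\hat y_i+\hat y_{i'}\|-\sqrt2\big|.$$
The triangle inequality gives
$$\langle\hat y_i,\hat y_{i'}\rangle^2\le12(a_i+a_{i'}+a_{ii'}),$$
where truncation is harmless because the left side is at most $1$.

On the other hand, the $d\times d$ matrix $\sum_i\hat y_i\hat y_i^\top$ has trace $s$, so its squared Frobenius norm is at least $s^2/d$. Thus
$$\sum_{i<i'}\langle\hat y_i,\hat y_{i'}\rangle^2\ge\frac12\Big(\frac{s^2}d-s\Big)\ge\frac{s^2}{4d}.$$
With (11), this shows $\mathbb E_{\mathbb Q}\Lambda\ge1/(48ed)\ge1/(131d)$. Comparing with (10) and using $s=10^6d$, we conclude that
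$$\Delta\ge\frac1{75d}\Big(\frac1{131}-\frac{2042}{10^6}\Big)\ge\frac{10^{-5}}d. \qquad\blacksquare$$

## C PROOF OF THEOREM 4.1

We use the HMM of Section 4.1 with
$$d=\lfloor10^{-8}/\epsilon\rfloor,\qquad s=10^6d,\qquad m=\lfloor(r-1)/(2s)\rfloor.$$
The assumptions give $m\ge s^{32}$, $sm\ge r/4$ and $d\ge10^{-8}/(2\epsilon)$. In particular, $D\le dsm/8$. The three steps of a block use disjoint sets of symbols.

### C.1 The Loss on One Block

Fix a past that ends just before a spread step. We may assume that the model gives it positive probability, since otherwise the KL divergence is infinite. Given this past, the model has the form (2) with some unit vector $v$. Let $\delta$ be the KL divergence between the true law of the next block and the model's law. We show that
$$\delta\ge2\cdot10^{-7}/d. \tag{12}$$

Denote the matrices of the three steps by $A^{(1)},A^{(2)},A^{(3)}$. Define
$$u_J=\frac{A^{(1)}_Jv}{\sqrt{p(J)}},\qquad z=\frac{A^{(2)}_Yu_J}{\sqrt{p(Y)}},\qquad E_{lk}=\big(A^{(3)}_{(l,k)}\big)^*A^{(3)}_{(l,k)}.$$
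Then $\sum_{l,k}E_{lk}\preceq I$. The model gives $(J,Y)$ the probability $p(J)p(Y)\|z\|^2$. It gives $(J,Y,(l,k))$ the probability $p(J)p(Y)\langle z,E_{lk}z\rangle$.

All expectations below are over independent uniform $J$ and $Y$. Write $E_l=E_{l,k_l}$ and $E_K=\sum_lE_l$. The inequality $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ has three consequences:
$$\mathbb E\sum_l\Big(\|E_l^{1/2}z\|-\sqrt{n_l/s}\Big)^2\le\delta,\qquad\mathbb E(\|z\|-1)^2\le\delta,\qquad\mathbb E\langle z,(I-E_K)z\rangle\le\delta. \tag{13}$$
The first uses (3). The second is the same inequality for the marginal of $(J,Y)$. The left side of the third is part of the mass that the model puts outside the support of $p$.

**Each outcome receives few dimensions.** Let $Q_{lk}$ be the spectral projector of $E_{lk}$ for the eigenvalues above $1/2$, and write $Q_l=Q_{l,k_l}$. Then
$$\sum_{l,k}\operatorname{rank}Q_{lk}\le2\sum_{l,k}\operatorname{tr}E_{lk}\le2D. \tag{14}$$

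We show that the discarded part $R_K=\sum_lE_l(I-Q_l)$ carries little mass. Since $E_l(I-Q_l)\preceq2(E_l-E_l^2)$,
$$R_K\preceq2(E_K-E_K^2)+2\sum_{l\ne l'}E_lE_{l'}.$$
We also have $R_K\preceq E_K\preceq I$. Together these give
$$R_K\preceq2(I-E_K)+2c_KI,\qquad c_K=\min\Big\{1,\sum_{l\ne l'}\|E_lE_{l'}\|\Big\}.$$

For $l\ne l'$, the labels $k_l$ and $k_{l'}$ are independent and uniform. Hence
$$\mathbb E\|E_lE_{l'}\|^2\le\mathbb E\operatorname{tr}(E_lE_{l'})\le D/m^2,$$
and so $\mathbb Ec_K\le s^2\sqrt D/m$. Using $\|z\|^2\le2+2(\|z\|-1)^2$ and (13), we get $\mathbb E[c_K\|z\|^2]\le2\mathbb Ec_K+2\delta$. It follows that
$$\mathbb E\sum_l\|(I-Q_l)E_l^{1/2}z\|^2=\mathbb E\langle z,R_Kz\rangle\le6\delta+\frac{4s^2\sqrt D}{m}.$$

Combining this with the first inequality of (13), and using $D\le s^2m$, gives
$$\mathbb E\sum_l\Big(\|Q_lE_l^{1/2}z\|-\sqrt{n_l/s}\Big)^2\le14\delta+\frac{8s^3}{\sqrt m}\le14\delta+\frac{10^{-6}}d. \tag{15}$$

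**Applying Lemma 4.2.** The left side of (15) is the average over $(l,k)\in[s]\times[m]$ of
$$\Delta_{lk}=\mathbb E\Big[\big(\|\sqrt s\,Q_{lk}E_{lk}^{1/2}z\|-\sqrt{n_l}\big)^2\ \Big|\ k_l=k\Big].$$
By (14), at least half of the pairs $(l,k)$ have $\operatorname{rank}Q_{lk}\le4D/(sm)\le d/2$.

Fix such a pair. Let $\omega$ be $Y$ conditioned on $k_l=k$, and set $\beta_{ij}=\mathbf 1\{\phi(i,j)=l\}$. These bits are i.i.d. $\mathrm{Bernoulli}(1/s)$, and $|S|=n_l$.

The vector inside the norm is $B_\omega u_J$ for a linear map $B_\omega$ into the range of $Q_{lk}$. Stack real and imaginary parts. The map then has real output dimension at most $d$ and real input dimension at most $2D\le s^2m\le m^{17/16}$. Lemma 4.2 gives $\Delta_{lk}\ge10^{-5}/d$.

Substituting into (15) yields $14\delta\ge4\cdot10^{-6}/d$, which proves (12).

### C.2 From Blocks to Sequences

The first symbol determines the position within the three-step cycle. For $n\ge6$, the remaining symbols contain at least $\lfloor(n-3)/3\rfloor\ge n/10$ complete blocks. Every term in the chain rule for $\mathrm{KL}(p_n\|q_n)$ is nonnegative, and (12) holds for each block and each past. Therefore
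$$\mathrm{KL}(p_n\|q_n)\ge\frac{2\cdot10^{-8}\,n}{d}\ge2\epsilon n.$$

**Atomless emissions.** Append an independent uniform variable in $[0,1]$ to every symbol. Appendix C.1 then needs three changes.

- Integrate the variable of the third symbol into $E_{lk}$. Discarding it cannot increase the KL divergence.
- Include the variable of the second symbol in $Y$, and hence in $\omega$.
- Let $a$ be the variable of the first symbol. The vector $u_J$ becomes $u_{J,a}$, and all expectations also run over $a$. Before applying Lemma 4.2 to a pair $(l,k)$, choose for each $J$ a value of $a$ whose loss is at most the average over $a$. This does not increase $\Delta_{lk}$.

With these changes, (12) and the chain rule give the same bound. ∎
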